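# Nonparametric Contextual Bandits with Exact Arm Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with $K$ arms whose reward functions $f_a:[0,1]\to[0,1]$ are Lipschitz and otherwise arbitrary, when the algorithm is told every distance $\|f_a-f_b\|_{L_p}$. Without this information, the regret at $K=T$ is linear in the horizon $T$. We show that the $L_\infty$ distances reduce it only to $\Theta(T/\ln T)$, whereas the $L_2$ distances reduce it to $\tilde\Theta(T^{7/9})$. For $1\le p<2$ the minimax exponent is $(4p+2)/(5p+2)$, and for large finite $p$ it is $1-\Theta(1/p)$. Every $p\ne2$ has exponent at least $4/5$, so $L_2$ is an isolated optimum.

## 1 Introduction

A decision maker with many actions cannot afford to learn each of them separately in every context. The usual remedy is a metric on the arms, which lets nearby arms share data. When no metric is supplied, one can be defined from the reward functions themselves.

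Wanigasekara and Yu [1] take this route. They regard the $L_\infty$ distance between reward functions as the ideal one, and they estimate an $L_2$ distance in order to bound it. Their simulations also include an oracle that receives the true $L_2$ distances for free. It performs best, but it is not analyzed.

Such an oracle knows more than which arms are close. Its distances are equalities, and they constrain the reward functions even when no two arms are similar. This leads to our question: *What are the true distances between reward functions worth when nothing else is assumed about the arms, and which distance is worth the most?*

**Contributions.** With no side information the regret is of order $\min\{K^{1/3}T^{2/3},T\}$. For $K=T$ arms we obtain the following rates.

| Distances given | Minimax regret |
|---|---|
| $L_p$, $1\le p<2$ | $T^{(4p+2)/(5p+2)+o(1)}$ |
| $L_2$ | $\tilde\Theta(T^{7/9})$ |
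| $L_p$, $2<p<\infty$ | between $T^{1-2/(p+7)-o(1)}$ and $\tilde O(T^{1-1/(13p+14)})$ |
| $L_\infty$ | $\Theta(T/\ln T)$ |

Thus the surrogate distance of [1] is polynomially more valuable than the ideal one. The exponent is discontinuous at $p=2$: it tends to $5/6$ from the left, and its lower limit from the right is at least $5/6$. For $p\in[1,2]\cup\{\infty\}$ we determine the rate for every polynomial number of arms. We also determine the value of local $L_2$ distances, which [1] uses, at each resolution.

**Related Work.** Zooming algorithms [2, 3] use a metric through the Lipschitz inequality, and their bounds depend on covering numbers. The Lipschitz class has $\exp(\Theta(1/\rho))$ elements that are $\rho$-separated [4], so these bounds save no power of $T$ here. Results on hidden groups of contexts [5, 6] require the groups to be few. Multi-task kernel bandits [7, 8] are the closest model. They are given a kernel on the arms, but they assume a norm bound or a prior for a product kernel, and their rates depend on its spectrum. We know of no earlier minimax analysis of exact distances.

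Our algorithms use known tools. These are elimination within context bins [9], elimination for kernel bandits [10], dictionaries built by approximate linear dependence [11], and the bounding of log-determinants by finite-dimensional approximation [12]. We also use Schoenberg's embedding [13] and an eluder-type argument [14].

The testing step in our lower bounds follows [3, 15]. The new difficulty is that all hard instances must have exactly the same distances, without revealing the good arms elsewhere in the context space. The contrast between $L_2$ and $L_\infty$ recalls that between equilateral sets in $\ell_2^n$ and $\ell_\infty^n$; see [16].

## 2 Problem Statement

Let $\mathcal F$ be the class of 1-Lipschitz functions from $[0,1]$ to $[0,1]$, and let $f_1,\dots,f_K\in\mathcal F$ with $K\ge2$. In trial $t\in[T]$ the algorithm sees an independent context $x_t\sim U(0,1)$, chooses an arm $a_t$, and observes $f_{a_t}(x_t)$ plus independent $N(0,1)$ noise. Its regret is
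$$\mathbb E\sum_{t=1}^T\big(\max_a f_a(x_t)-f_{a_t}(x_t)\big).$$
This is the model of [1] with unit Lipschitz constant and unit variance.

Before the first trial the algorithm receives the matrix
$$D_p(a,b)=\|f_a-f_b\|_{L_p[0,1]}.$$
Let $R_p(T,K)$ be the minimax regret over all $f_1,\dots,f_K\in\mathcal F$. Let $R_p^J(T,K)$ be the minimax regret when $[0,1]$ is split into $J$ equal *cells* and the distances on each cell are given. We use exact integrals, where [1] uses a 200-point quadrature.

Positive constants $c,C$ may change from line to line and depend only on $p$, unless stated otherwise. We assume throughout that $T$ exceeds such a constant.

## 3 Algorithm Intuition

The $L_2$ distances determine the Gram matrix of the differences $f_a-f_b$. They therefore reveal every approximate affine relation among the reward functions. If $f_a$ is close to an affine combination of some *landmark* arms, it can be estimated without being played.

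Suppose we want regret $\varepsilon$ per trial. A Lipschitz bump of height $\varepsilon$ has $L_2$ norm at least of order $\varepsilon^{3/2}$, so the relations must be this accurate. At that accuracy, all of $\mathcal F$ lies in a space of dimension $\varepsilon^{-3/2}$. Each of $1/\varepsilon$ context bins then needs $\varepsilon^{-2}$ samples of $\varepsilon^{-3/2}$ landmarks. This gives $T\approx\varepsilon^{-9/2}$ and regret $T^{7/9}$.

The count cannot be improved. There are $\varepsilon^{-3/2}$ orthogonal Lipschitz oscillations with the same norm as the bump, and distances cannot tell a bump from an oscillation.

**Other Distances.** For $p<2$ the matrix $D_p^p$ still consists of squared Hilbert distances, but between nonlinear features of the rewards. Both the context axis and the reward axis must be discretized, so more landmarks are needed. For $p>2$ no such embedding exists in general. We instead learn the landmarks completely and locate the other arms by their distances to them. For $p=\infty$, one part of the context space can fix all the distances and conceal the rest.

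## 4 Algorithm Statement

For $p\in[1,2]$ and $v\in\mathbb R^K$ with $\sum_av_a=0$, define
$$E_p(v)=-\tfrac12\sum_{a,b}v_av_bD_p(a,b)^p .$$
Given a base arm $o$ and a list $B$ of landmarks, call arm $a$ *$\lambda$-spanned* if some $c^a\in\mathbb R^B$ satisfies
$$\|c^a\|_2^2+\frac{E_p(v^a)}{\lambda}\le3,\qquad v^a=e_a-e_o-\sum_{b\in B}c^a_b(e_b-e_o).\tag{1}$$
Checking (1) is a ridge regression on the given distances. The base arm and the landmarks are always spanned.

**Span-Elim, for $1\le p\le2$.** Split $[0,1]$ into $m$ equal *bins* and treat each bin separately. With local distances, $m$ is a multiple of $J$ and each bin uses the distances on its own cell.

All arms start active. For $\Delta=1,\frac12,\frac14,\dots$, as long as $\Delta\ge1/m$, run the following phase.

1. Set $\lambda=c_0\Delta^p/m$. Choose an active base arm $o$ and start with $B$ empty. While some active arm is not $\lambda$-spanned, append it to $B$.
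2. For each $b\in B$, play $b$ and $o$ on $N=\lceil C_0\Delta^{-2}\ln(KT)\rceil$ fresh visits to the bin each. Let $y_b$ be the average reward of $b$ minus that of $o$.
3. For each active $a$, set $\hat d_a=\sum_bc_b^ay_b$. Keep the arms with $\hat d_a\ge\max_{a'}\hat d_{a'}-\Delta/4$.

After the last phase, play any active arm. Here $c_0$ is a small constant and $C_0$ a large one.

**Trilaterate, for $2<p<\infty$.** The parameters are $\rho,\zeta\in(0,1)$. Whenever an arm $b$ becomes a landmark, play it $\lceil C_0\zeta^{-3}\ln T\rceil$ times. Form a histogram estimate $\hat f_b$ with $\lceil2/\zeta\rceil$ bins, clipped to $[0,1]$. Maintain the sets
$$Z_a=\Big\{z\in\mathcal F:\ \big|\|z-\hat f_b\|_p^p-D_p(a,b)^p\big|\le p\zeta\ \text{ for every landmark } b\Big\}.$$

Start with one arbitrary landmark $o$. While some $Z_a$ has $L_p$ diameter greater than $2\rho^{1/p}$, make $a$ a landmark. Then pick $z_a\in Z_a$ for every $a$ (arbitrarily if $Z_a$ is empty), and play $\arg\max_az_a(x_t)$ from then on. We make no claim about this algorithm's running time.

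## 5 Performance Guarantees

**Theorem 5.1 ($L_2$ distances).** Let $1\le J\le T^{1/3}$ and $K_*=\min\{K,T^{1/3}/J\}$. Then
$$cK_*^{1/3}T^{2/3}\le R_2^J(T,K)\le CK_*^{1/3}T^{2/3}\ln^2(KT).$$

Global $L_2$ distances thus cap the effective number of arms at $T^{1/3}$, which gives regret $\tilde O(T^{7/9})$. Local distances on $T^{1/3}$ cells make $K$ arms as easy as two, up to logarithms.

**Theorem 5.2 ($1\le p<2$).** For every $K$,
$$R_p(T,K)\le C\min\big\{K^{1/3}T^{2/3},\,T^{(4p+2)/(5p+2)}\big\}\ln^2(KT).$$
For each fixed $\kappa>0$ and $K=\lceil T^\kappa\rceil$, this is tight up to a factor $T^{o(1)}$.

**Theorem 5.3 ($2<p<\infty$).** For every $K$,
$$R_p(T,K)\le CT^{1-1/(13p+14)}\ln^4T.$$
For $K\ge T$, we have $R_p(T,K)\ge T^{1-2/(p+7)-o(1)}$. If in addition $p\le3$, then $R_p(T,K)\ge T^{1-p/(4p+4)-o(1)}$.

**Theorem 5.4 ($L_\infty$ distances).** For every $K$,
$$R_\infty(T,K)=\Theta\big(\min\{K^{1/3}T^{2/3},\,T/\ln T\}\big).$$

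**The Best Distance.** At $K=T$, the lower bound exponent exceeds $5/6$ for $p<2$. It is at least $13/16$ for $2<p\le3$, and at least $4/5$ for $p\ge3$. All of these exceed $7/9$ by at least $1/45$.

**Finite Precision.** The upper bounds of Theorems 5.1 and 5.2 remain valid when each $D_p(a,b)^p$ is known only to within $c/(T\ln T)$. See Appendix D.

## 6 Discussion

Exact distances give a polynomial saving for every finite $p$, with no assumption that the arms form clusters or lie in a low-dimensional space. Two cases are not settled here. For $2<p<\infty$ our upper and lower exponents differ. For $p\le2$ our bounds match only when $\ln K=T^{o(1)}$.

## A Proof Sketch

The upper bounds rest on four lemmas.

**Lemma A.1.** For $p\in[1,2]$ there is a map $\Phi$ from $\mathbb R$ to a real Hilbert space with $\|\Phi(u)-\Phi(u')\|^2=|u-u'|^p$. If $\sum_av_a=0$ and the numbers $u_a$ lie in an interval of length $\rho$, then
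$$\Big(\sum_av_au_a\Big)^2\le C\rho^{2-p}\Big\|\sum_av_a\Phi(u_a)\Big\|^2 .$$

Expanding the square shows that $E_p(v)=\int\|\sum_av_a\Phi(f_a(x))\|^2dx$.

**Lemma A.2.** Let $\lambda\in(0,1]$. Suppose that no arm $b_i$ in the list $b_1,\dots,b_n$ is $\lambda$-spanned by the base $o$ and $b_1,\dots,b_{i-1}$.

- If $1\le p<2$, then $n\le C\lambda^{-2/p}\ln(2/\lambda)$.
- If $p=2$ and distances are taken on a cell of length $1/J$, then $n\le C(1+(J^3\lambda)^{-1/2})\ln(2/\lambda)$.

**Lemma A.3.** Run Span-Elim with $m\le T$, and write $\mu_a$ for the mean of $f_a$ on a bin. With probability at least $1-1/T$, in every bin, every arm surviving phase $\Delta$ satisfies $\max_b\mu_b-\mu_a\le\Delta/2$.

**Lemma A.4.** For suitable constants, set $n=\lceil C\rho^{-4}\ln(2/\rho)\rceil$ and $\zeta=c\rho/\sqrt n$. If every estimate in Trilaterate satisfies $\|\hat f_b-f_b\|_\infty\le\zeta$, then there are at most $n+1$ landmarks, and $\|z_a-f_a\|_\infty\le4\rho^{1/(p+1)}$ for all $a$.

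For the lower bounds we need some terminology. The *tent* on an interval is the function that vanishes at the endpoints and rises linearly to 1 at the midpoint. Split $[0,\frac12]$ into equal bins $I_1,\dots,I_m$. A *marking* is a partial map $\sigma$ from $[m]$ to a set of $K_0$ arms, and $\sigma^{k\to a}$ is its extension by $k\mapsto a$.

An *isometric family* with parameters $(K_0,m,\varepsilon,A)$ consists of a nonempty set $\Sigma$ of markings, closed under restriction, and functions $F_a^\sigma$ for $\sigma\in\Sigma$. The functions are 1-Lipschitz on $[0,1]$ and vanish at both endpoints. We require three properties.

- **(F1)** The distance $\|F^\sigma_a-F^\sigma_b\|_p$ does not depend on $\sigma$.
- **(F2)** On $I_k$, the function $F_a^\sigma$ is $\varepsilon$ times the tent if $\sigma(k)=a$, and is zero otherwise.
- **(F3)** If $\sigma\in\Sigma$ is undefined at $k$, then $S=\{a:\sigma^{k\to a}\in\Sigma\}$ has at least $\max\{2,K_0/2\}$ elements, and
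$$\int_0^1\max_b\sum_{a\in S}\big(F_b^{\sigma^{k\to a}}(x)-F_b^\sigma(x)\big)^2dx\le A .$$

The maximum is inside the integral because the algorithm chooses its arm after seeing the context.

**Lemma A.5.** Given such a family, for all $K\ge K_0$ and $J\ge1$,
$$R_p(T,K)\ge R_p^J(T,K)\ge\frac{\varepsilon T}{16}\min\Big\{\frac1J,\sqrt{\frac{JK_0}{8AT}}\Big\}.\tag{2}$$
In particular, if $A\le C_1\varepsilon^2/m$ and $T\ge mK_0/\varepsilon^2$, then
$$R_p(T,K)\ge c\,(m\varepsilon K_0)^{1/3}T^{2/3},\tag{3}$$
where $c$ depends only on $C_1$.

**Lemma A.6.** Isometric families exist with the following parameters.

1. For $p=\infty$ and any $K_0\ge2$: $m=\lceil\log_2K_0\rceil$, $\varepsilon=1/(4m)$ and $A=\varepsilon^2/m$.
2. For $p=2$ and any $K_0\ge2$: $m=\max\{1,\lfloor K_0^{2/3}/2\rfloor\}$, $\varepsilon=1/(64m)$ and $A=\varepsilon^2/m$.
3. For $2<p<\infty$, fixed $\gamma\in(1,\frac{p+1}2)$ and any sufficiently large power of two $K_0$: $m=\lfloor K_0^{1/\gamma}\rfloor$, $\varepsilon=1/(4m)$ and $A=2\varepsilon^2/m$.
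4. For $p\in[1,3]\setminus\{2\}$, a fixed integer $u\ge1$, $s=\lceil u(1+1/p)\rceil$ and any sufficiently large integer $Q$: $K_0=Q^{2s}$, $m\asymp Q^u$ and $\varepsilon\ge cQ^{-u-2}$. Here $A=C\varepsilon^2/m$ if $p<2$, and $A=C/K_0$ if $p>2$. The constants may depend on $u$.

## B Proof of Lemmas

**Proof of Lemma A.1.** For $p=2$ take $\Phi(u)=u$. For $p<2$ there is $c_p>0$ such that
$$|u|^p=c_p\int_{\mathbb R}|e^{i\xi u}-1|^2|\xi|^{-1-p}d\xi.$$
Take $\Phi(u)=e^{i\xi u}-1$ in $L_2(c_p|\xi|^{-1-p}d\xi)$, regarded as a real space.

For the inequality, translation and scaling let us assume $\rho=1$ and $u_a\in[0,1]$. Fix a smooth compactly supported function equal to $u$ on $[0,1]$, and write it as $\int\psi(\xi)e^{i\xi u}d\xi$ with $\psi$ rapidly decreasing. By Cauchy–Schwarz,
$$\Big(\sum_av_au_a\Big)^2\le\int|\psi(\xi)|^2|\xi|^{1+p}d\xi\cdot\int\Big|\sum_av_ae^{i\xi u_a}\Big|^2|\xi|^{-1-p}d\xi .$$
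The first factor is finite, and the second equals $c_p^{-1}\|\sum_av_a\Phi(u_a)\|^2$. ∎

**Proof of Lemma A.2.** Let $\phi_i=\Phi\circ f_{b_i}-\Phi\circ f_o$, a Hilbert-valued function with $L_2$ norm at most 1. We first find a subspace, of some dimension $d$, within distance $\sqrt\lambda$ of every $\phi_i$.

For $p=2$, step functions with $q$ equal pieces approximate $\phi_i$ on the cell with squared error at most $J^{-3}q^{-2}$. So $d=\lceil(J^3\lambda)^{-1/2}\rceil$ suffices.

For $p<2$, round each reward function to a step function with $q$ equal pieces and values in $\{0,1/q,\dots,1\}$. The pointwise error is at most $1/q$, so $\phi_i$ moves by at most $2q^{-p/2}$. The rounded features lie in a space of dimension $q(q+1)$. So $d\le C\lambda^{-2/p}$ suffices.

Let $V_i=\lambda I+\sum_{j<i}\phi_j\otimes\phi_j$. For the arm $b_i$, the minimum of the left side of (1) is $\langle\phi_i,V_i^{-1}\phi_i\rangle$, which therefore exceeds 3. If $G$ is the Gram matrix of the $\phi_i$, then
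$$\det(I+G/\lambda)=\prod_i\big(1+\langle\phi_i,V_i^{-1}\phi_i\rangle\big)\ge4^n.$$

Every eigenvalue of $G$ is at most $n$, and those after the $d$ largest sum to at most $n\lambda$. Hence the determinant is at most $(1+n/\lambda)^de^n$. Since $4>e$, we get $n\le Cd\ln(2d/\lambda)$. In both cases $d\le C\lambda^{-2}$, and the claim follows. ∎

**Proof of Lemma A.3.** Fix a bin $I$. Suppose that at the start of phase $\Delta$ a maximizer of $\mu$ is active and all active arms have gap at most $\Delta$. This holds for $\Delta=1$.

On $I$ we have $|f_a-\mu_a|\le1/m\le\Delta$. So at each $x\in I$ the values of the active arms lie in an interval of length $3\Delta$. Using Jensen's inequality, Lemma A.1 and $E_p(v^a)\le4\lambda$,
$$\Big(\sum_bv^a_b\mu_b\Big)^2\le m\int_I\Big(\sum_bv^a_bf_b\Big)^2\le Cm\Delta^{2-p}\lambda\le\Big(\frac{\Delta}{16}\Big)^2$$
when $c_0$ is small. This bounds the bias of $\hat d_a$ as an estimate of $\mu_a-\mu_o$.

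The schedule and the coefficients are fixed at the start of the phase. Successive contexts in $I$ are independent and uniform on $I$, so the centered rewards are independent and subgaussian with constant variance proxy. Since $\|c^a\|_2^2\le3$, the estimate $\hat d_a$ is subgaussian with variance proxy $C/N$. For large $C_0$, it is within $\Delta/16$ of its mean except with probability $(KT)^{-4}$.

When all total errors are at most $\Delta/8$, the maximizer survives and every survivor has gap at most $\Delta/2$. Induction and a union bound over arms, phases and bins finish the proof. ∎

**Proof of Lemma A.4.** Since $|t|^p$ is $p$-Lipschitz on $[-1,1]$, we always have $f_a\in Z_a$. Set $\lambda=\rho^2/(48p^2)$, and let $n$ be at least the bound of Lemma A.2 for exponent 1. We use $L_1$ distances only in the analysis.

Suppose that $a$ is added when there are at most $n$ landmarks besides $o$. Then some $z\in Z_a$ has $\|z-f_a\|_p^p>\rho$. Define
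$$M(b)=\|z-f_b\|_p^p-\|f_a-f_b\|_p^p.$$
We have $M(a)>\rho$, while $|M(b)|\le2p\zeta$ for every earlier landmark $b$.

Let $U_b(x,u)=\mathbb 1\{u\le f_b(x)\}$ on $[0,1]^2$. Then $\|U_b-U_{b'}\|_2^2=D_1(b,b')$, and
$$M(b)=\text{const}+\langle U_b,\theta\rangle,\qquad\theta(x,u)=\partial_u\big(|u-z(x)|^p-|u-f_a(x)|^p\big).$$
As $|\theta|\le2p$, every zero-sum $v$ satisfies $|\sum_bv_bM(b)|\le2p\sqrt{E_1(v)}$. If $a$ were $\lambda$-spanned for exponent 1, we would get
$$M(a)\le2p\sqrt{3\lambda}+2p\zeta+4p\zeta\sqrt{3n}\le\rho,$$
a contradiction. By induction and Lemma A.2, there are never more than $n$ landmarks besides $o$.

At termination $\|z_a-f_a\|_p^p\le2^p\rho$. Let $y=\|z_a-f_a\|_\infty\le1$. The difference is 2-Lipschitz, so its absolute value is at least $y/2$ on an interval of length $y/4$. Thus $(y/2)^py/4\le2^p\rho$, which gives $y\le4\rho^{1/(p+1)}$. ∎

**Proof of Lemma A.5.** Local distances determine the global ones, which gives the first inequality in (2). Let $\theta$ be the minimum in (2). Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from the everywhere-defined markings in $\Sigma$, and set
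$$f_a\Big(\frac{j-1+y}J\Big)=\frac12+\theta F_a^{\sigma_j}(y),\qquad y\in[0,1].$$
These functions lie in $\mathcal F$ because $\theta\le1/J$. By (F1), the algorithm's input is the same for all markings, including partial ones.

Fix $(j,k)$ and condition on all entries except $\sigma_j(k)$. That entry is then uniform on a set $S$ as in (F3). Let $P_a$ be the law of the interaction when it equals $a$, and $P_0$ the law when it is deleted. The chain rule and (F3) give
$$\frac1{|S|}\sum_{a\in S}\mathrm{KL}(P_0\|P_a)\le\frac{T\theta^2A}{2J|S|}\le\frac18.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The context $x_t$ is independent of the past, so for every $t$ and $x$,
$$\frac1{|S|}\sum_{a\in S}P_a(a_t=a\mid x_t=x)\le\frac1{|S|}+\frac14\le\frac34.$$

By (F2), a wrong arm in this bin loses $\theta\varepsilon$ times the tent. The tents of all bins in all cells have total integral $1/4$, so the regret is at least $\theta\varepsilon T/16$. For (3), take $J=\lceil(\varepsilon^2T/(mK_0))^{1/3}\rceil$. ∎

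## C Constructing the Hard Instances

We now prove Lemma A.6. Property (F2) prescribes the functions on $[0,\frac12]$, and they are 1-Lipschitz there when $\varepsilon\le1/(4m)$.

For finite $p$ our markings will be injective. Call an arm *marked* if it is in the range of $\sigma$. For $a\ne b$, the left half then contributes
$$\tau\big(\mathbb 1\{a\text{ marked}\}+\mathbb 1\{b\text{ marked}\}\big),\qquad\tau=\frac{\varepsilon^p}{2m(p+1)},\tag{4}$$
to $\|F_a^\sigma-F_b^\sigma\|_p^p$. The right half must cancel this exactly.

Let $Y$ be a random variable on a uniform finite probability space $\Omega$. To *draw* $Y$ on an interval $I$, split $I$ into $|\Omega|$ equal pieces and place $Y(\omega)$ times the tent on piece $\omega$. The resulting function $W$ is linear in $Y$ and has slope at most $2|\Omega|\max|Y|/|I|$. For every constant $z$,
$$\int_I|z+W|^p=|I|\int_0^1\mathbb E|z+tY|^p\,dt.\tag{5}$$

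### C.1 Parts 1 and 2

For $p=\infty$, allow all markings. Split $[\frac12,1]$ into $m$ equal pieces and give the arms distinct binary words of length $m$. Each arm has $\varepsilon$ times the tent on the pieces where its word is 1, and is zero on the others. All functions take values in $[0,\varepsilon]$, and any two differ by $\varepsilon$ somewhere. This proves (F1), and (F3) is immediate.

For $p=2$, allow all injective markings. There are enough extensions because $m\le K_0/2$. Take orthogonal signs $\chi_a$ from a Hadamard matrix of order less than $2K_0$. On $[\frac12,1]$, an unmarked arm $a$ is the drawing of $\varepsilon m^{-1/2}\chi_a$, and a marked arm is zero.

The slope is at most $8K_0\varepsilon/\sqrt m\le1$, since $K_0\le8m^{3/2}$. For every $\sigma$ the functions $F_a^\sigma$ are orthogonal with squared norm $\tau$, which gives (F1). Marking an arm changes only that arm, and the integral in (F3) is $2\tau\le\varepsilon^2/m$. ∎

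### C.2 A construction in stages

Parts 3 and 4 share one layout. Arms are words of length $L$. At stage $l\in\{0,\dots,L-1\}$, the *row* of an arm is its prefix of length $l$. Two distinct arms *split at stage $l$* if their longest common prefix has length $l$.

Divide $[\frac12,1]$ into $L+1$ slots of length $3w$, where $w=1/(6L+6)$. There is one slot for each stage and one spare slot. The functions are zero on the spare slot unless stated otherwise.

In the slot of stage $l$, arm $a$ rises linearly from 0 to an offset $z_l(a)\in[0,w]$ on the first third. It stays there on the middle third and returns to 0 on the last third. The middle third is divided into $B_l$ equal *blocks*, and on each block we add the drawing of $\delta_lY_a$. There is one exception: the marked arm $\sigma(k)$ *switches* to $\delta_lY'_a$ in block $k\bmod B_l$. The variables $Y_a,Y'_a\in[-1,1]$ depend on the stage.

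We will arrange that a switch by $a$ at stage $l$ changes $\|F_a-F_b\|_p^p$ as follows:

- by $-g_l$ if $a$ and $b$ split at stage $l$;
- by $+h_l$ if they split later;
- by zero or a negligible amount if they split earlier.

Two arms will switch in the same block only if they split earlier, and their joint effect will also be zero or negligible. We choose the amplitudes $\delta_l$ in order so that
$$g_l=\tau+\sum_{l'<l}h_{l'}.\tag{6}$$
The switches of a marked arm then contribute $-\tau$ against every other arm, which cancels (4).

Extending a marking by $k\mapsto a$ changes only arm $a$, and it does so on a set that depends on $k$ but not on $a$. Apart from the spare slot, the integral in (F3) is therefore at most
$$\varepsilon^2/m+\sum_l4\delta_l^2w/B_l.\tag{7}$$

### C.3 Part 3

Let the arms be $\{0,1\}^L$, so that $K_0=2^L$, and set $B_l=\lceil4Lm2^{-l}\rceil$. Allow the injective markings in which, for every $l$, bins congruent modulo $B_l$ receive arms in different rows at stage $l$.

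A bin is congruent to at most $m/B_l$ others, and each of these excludes a fraction $2^{-l}$ of the arms. All stages together exclude a fraction at most $1/4$. Injectivity excludes at most $m/K_0\le1/4$ more. So there are enough extensions.

At stage $l$, take pairwise independent uniform signs $\chi_i$, one for each row $i$, on a space of size $2^{l+1}$. For an arm $a$ in row $i$, set
$$z_l(a)=wa_{l+1},\qquad Y_a=(-1)^{a_{l+1}}\chi_i,\qquad Y'_a=-Y_a.$$
For arms in different rows, switching one or both leaves the joint law unchanged. For arms in the same row, (5) gives
$$g_l=\frac w{B_l}\Big(\int_0^1\mathbb E|w+2t\delta_l\chi_i|^pdt-w^p\Big)\ge\frac{w^{p-1}\delta_l^2}{B_l},\qquad h_l=\frac{w(2\delta_l)^p}{B_l(p+1)}.$$
The inequality uses $\mathbb E|w+y\chi_i|^p\ge(w^2+y^2)^{p/2}\ge w^p+\frac p2w^{p-2}y^2$. As $g_l$ is continuous in $\delta_l$, vanishes at 0 and is unbounded, (6) can be solved. Thus (F1) holds exactly.

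We claim that $g_l\le2\tau$ for all $l$ when $L$ is large. Let $\lesssim$ hide constants and powers of $L$. If $g_l\le2\tau$, then
$$\delta_l^2\le2\tau B_lw^{1-p}\lesssim m^{-p}.$$
Because $p>2$, it follows that $h_l\le2^p(\delta_l/w)^{p-2}g_l\le\tau/L$. The claim now follows from (6) by induction.

The slope on a block is
$$\lesssim2^lB_l\delta_l\lesssim\tau^{1/2}2^lB_l^{3/2}\lesssim m^{-(p+1)/2}\max\{K_0,m^{3/2}\}.$$
This tends to zero, since $\gamma<(p+1)/2$ and $p>2$. Finally, (7) is at most $\varepsilon^2/m+8L\tau w^{2-p}\le2\varepsilon^2/m$. ∎

### C.4 Part 4

Here we need a switch that brings an arm closer to its own row while being almost invisible to the other rows.

**Lemma C.1.** Let $p\in[1,3]\setminus\{2\}$ and let $r\ge1$ be an integer. There are $g>0$, $h\ge0$ and $C$, depending only on $p$ and $r$, with the following property. For every $n\ge2$ there are variables $Y_{ij},Y'_{ij}\in[-1,1]$, for $i,j\in[n]$, on a uniform space of size at most $Cn$, such that:

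(a) The difference $\mathbb E|Y'_{ij}-Y_{ij'}|^p-\mathbb E|Y_{ij}-Y_{ij'}|^p$ equals $-g$ if $j\ne j'$, and $h$ if $j=j'$.

(b) If $i\ne i'$ and $|z|\ge4$, replacing $Y_{ij}$ by $Y'_{ij}$ changes $\mathbb E|z+Y_{ij}-Y_{i'j'}|^p$ by at most $C|z|^{-r}$. If also $j\ne j'$, the same holds when both variables are replaced.

*Proof.* First let $p=1$. Take a uniform sign $\xi$ and pairwise linearly independent linear forms $\ell_j$, evaluated at an independent uniform point of $\mathbb F_3^d$, with $3^d=O(n)$. Set $Y_{ij}=\xi\mathbb 1\{\ell_j=0\}$ and $Y'_{ij}=0$. Then (a) holds with $g=\frac49-\frac13$ and $h=\frac13$. In (b) the expectation always equals $|z|$.

Now let $p>1$. Let $\xi_1,\dots,\xi_n,\chi_1,\dots,\chi_n$ be characters of $\mathbb F_2^{d+1}$ indexed by distinct vectors with first coordinate 1, where $2n\le2^d<4n$. Any three of them are independent. Any four are either independent or uniform subject to having product 1, so any four are exchangeable.

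Independently, let $(\alpha,\beta)$ be uniform on $r+1$ pairs $(\alpha_\nu,\beta_\nu)\in(0,\frac12)^2$, to be chosen below. Set
$$Y_{ij}=\alpha\chi_j+\beta\xi_i,\qquad Y'_{ij}=\beta\chi_j+\alpha\xi_i.$$
By exchangeability, the change in (b) is zero whenever $j\ne j'$. In (a), the case $j=j'$ gives the constant $h=2^{p-1}\mathbb E|\alpha-\beta|^p$.

Two cases remain: (a) with $j\ne j'$, and (b) with $j=j'$. In both, the difference after the switch is a sum of three independent signs with weights $\alpha$, $\beta$ and $\alpha-\beta$. Given $(\alpha,\beta)$, its absolute value is $0$, $2\alpha$, $2\beta$ or $2|\alpha-\beta|$, each with probability $1/4$. Before the switch, the difference is $\alpha(\chi_j-\chi_{j'})$ in (a) and $\beta(\xi_i-\xi_{i'})$ in (b).

Write $\Psi_q(\alpha,\beta)=\alpha^q-\beta^q+|\alpha-\beta|^q$. The change in (a) is $2^{p-2}\mathbb E\Psi_p(\beta,\alpha)$. In (b), all odd moments of the difference vanish, and the moment of even order $q$ changes by $2^{q-2}\mathbb E\Psi_q(\alpha,\beta)$.

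Fix distinct $\alpha_0,\dots,\alpha_r$ and consider the map
$$(\beta_0,\dots,\beta_r)\mapsto\big(\mathbb E\Psi_p(\beta,\alpha),\ \mathbb E\Psi_2(\alpha,\beta),\ \mathbb E\Psi_4(\alpha,\beta),\dots,\mathbb E\Psi_{2r}(\alpha,\beta)\big).$$
It is $C^1$ because $p>1$, and it vanishes at $\beta=\alpha$. Up to nonzero row factors, its Jacobian there is the generalized Vandermonde matrix with nodes $\alpha_\nu$ and exponents $p-1,1,3,\dots,2r-1$. These exponents are distinct, so the matrix is invertible.

By the inverse function theorem, the map attains $(-t,0,\dots,0)$ for some $t>0$. This gives (a). In (b), the moments now agree through order $2r+1$. Taylor expansion of $y\mapsto|z+y|^p$ on $[-2,2]$ bounds the change by $C|z|^{p-2r-2}\le C|z|^{-r}$. ∎

We return to part 4. From here on, constants may depend on $u$.

**Arms and markings.** Let the arms be $[Q]^s\times[Q^s]$, so that $L=s+1$. At a stage $l<s$, the *column* of an arm is its prefix of length $l+1$. At stage $s$, the column is its last letter. Two arms in the same row thus split at the current stage exactly when their columns differ. Set
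$$m=\lfloor Q^u/(4L)\rfloor,\qquad B_l=Q^{(u-l)_+}.$$

Allow the markings in which, for every $l$, bins congruent modulo $B_l$ receive arms in different rows and different columns at stage $l$. These markings are injective because $B_s=1$. Each stage excludes a fraction at most $(m/B_l)\cdot2Q^{-l}\le1/(2L)$ of the arms, so there are enough extensions.

**Amplitudes.** Set $\tau^{1/p}=c_1Q^{-s-1}$ for a small constant $c_1$, and define $\varepsilon$ by (4). Since $u\le s-u/p<u+1$, for large $Q$ we have
$$cQ^{-u-2}\le\varepsilon\le CQ^{-u-1}\le1/(4m).$$

At stage $l$, apply Lemma C.1 with $r=32s$ and $n=Q^{l+1}$, indexing the variables by row and column. Give row $i\in[Q^l]$ the offset $iQ\delta_l$. By (5),
$$g_l=\frac{gw\delta_l^p}{B_l(p+1)},\qquad h_l=\frac hg\,g_l.$$
So (6) has the solution $g_l=\tau(1+h/g)^l$, and $\delta_l\le C(\tau B_l)^{1/p}$. The offsets and the slopes on blocks are both at most
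$$C\delta_lB_lQ^{l+1}\le C'c_1Q^{(u-l)_+(1+1/p)+l-s}\le C'c_1,$$
where $C'$ does not depend on $c_1$. Choose $c_1$ so that this is at most $w$.

**Exact cancellation.** Offsets of distinct rows differ by at least $Q\delta_l$. By (5) and Lemma C.1(b), the quantity $\|F_a^\sigma-F_b^\sigma\|_p^p$ now differs from its value at the empty marking by an error
$$e^\sigma(a,b)=O(Q^{-r})=O(K_0^{-16}).$$
We remove this error in the spare slot.

Divide that slot into equal pieces, one for each set $H$ of one or two arms. On the piece for $H$, the arms in $H$ share a multiple of the tent whose $p$-th power has integral $\omega_H$, and all other arms are zero. Choose
$$\omega_{\{a,b\}}=K_0^{-14}+\tfrac12e^\sigma(a,b),\qquad\omega_{\{a\}}=K_0^{-14}-\tfrac12\sum_{b\ne a}e^\sigma(a,b).$$
For large $Q$ these weights lie in $[0,2K_0^{-14}]$.

Let $\mathrm{cut}_H$ be the indicator that a pair of arms is separated by $H$. The spare slot contributes $\sum_H\omega_H\,\mathrm{cut}_H$ to the $p$-th powers of the distances. The function
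$$\mathrm{cut}_{\{a,b\}}-\mathrm{cut}_{\{a\}}-\mathrm{cut}_{\{b\}}$$
equals $-2$ on the pair $\{a,b\}$ and zero on every other pair. The contribution is therefore a fixed matrix minus $e^\sigma$, which proves (F1).

The pieces have length at least $3w/K_0^2$. Since $p\le3$, the tents have height $O(K_0^{-4})$ and slope $O(K_0^{-2})$. They add $O(K_0^{-7})$ to the integral in (F3). Together with (7) and $1\le B_l\le Cm$, this bounds that integral by
$$C\tau^{2/p}\max\{1,m^{2/p-1}\}.$$
This is $O(\varepsilon^2/m)$ for $p<2$ and $O(1/K_0)$ for $p>2$. ∎

## D Final Regret Calculation

**Upper bounds in Theorems 5.1 and 5.2.** On the event of Lemma A.3, a trial in phase $\Delta$ costs at most $3\Delta$, and a trial after the last phase costs at most $3/m$. Suppose every phase has at most $n$ landmarks. Summing over bins and dyadic $\Delta\ge1/m$ bounds the regret by
$$3T/m+Cm^2n\ln(KT)+1.\tag{8}$$
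Every phase has $\lambda\ge c_0m^{-p-1}$.

For $p=2$, let $m$ be the least multiple of $J$ that is at least $(T/K_*)^{1/3}$. Since $J\le(T/K_*)^{1/3}$, we have $m\le2(T/K_*)^{1/3}$. Lemma A.2 gives
$$n\le\min\{K,\,C(m/J)^{3/2}\ln T\}\le CK_*\ln T.$$

For $p<2$, set $\gamma=2+2/p$, $K_*=\min\{K,T^{\gamma/(3+\gamma)}\}$ and $m=\lceil(T/K_*)^{1/3}\rceil$. Lemma A.2 gives
$$n\le\min\{K,\,Cm^\gamma\ln T\}\le CK_*\ln T.$$

In both cases (8) is at most $CK_*^{1/3}T^{2/3}\ln^2(KT)$. For $p<2$ this is the stated bound, because $(2+\gamma)/(3+\gamma)=(4p+2)/(5p+2)$.

**Finite precision.** Suppose each $D_p^p$ is known to within $\eta$. Run Span-Elim with the exact distances of any family in $\mathcal F$ that is consistent with the data. Lemma A.2 applies to that family. The true value of $E_p(v^a)$ exceeds the computed one by at most $\eta\|v^a\|_1^2\le Cn\eta$. Since $m^3n\le CT\ln T$, this is at most $\lambda$ when $\eta\le c/(T\ln T)$. The proof of Lemma A.3 used only $E_p(v^a)\le4\lambda$, so it still applies.

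**Lower bound in Theorem 5.1.** Use Lemma A.6(2) with $K_0=\max\{2,\lfloor K_*\rfloor\}$, so that $\varepsilon\asymp K_*^{-2/3}$ and $A\asymp K_*^{-2}$. Let $J'$ be the least multiple of $J$ that is at least $T^{1/3}/K_*$. Then $J'\le2T^{1/3}/K_*$ and $R_2^J\ge R_2^{J'}$. With $J'$ cells, both terms of the minimum in (2) have order $K_*T^{-1/3}$. This gives $R_2^J\ge cK_*^{1/3}T^{2/3}$. ∎

**Lower bound in Theorem 5.2.** In Lemma A.6(4) we have $m\varepsilon\ge cQ^{-2}$ and $mK_0/\varepsilon^2\le CQ^{3u+2s+4}$. Take the largest $Q$ with $Q^{2s}\le K$ and $CQ^{3u+2s+4}\le T$. By (3),
$$\liminf_{T\to\infty}\frac{\ln R_p(T,\lceil T^\kappa\rceil)}{\ln T}\ge\frac23+\frac{2s-2}3\min\Big\{\frac\kappa{2s},\frac1{3u+2s+4}\Big\}.$$
As $u\to\infty$, we have $2s/u\to2+2/p$. The right side therefore tends to $\min\{(2+\kappa)/3,\ (4p+2)/(5p+2)\}$. ∎

**Proof of Theorem 5.3.** Run Trilaterate with $\rho=T^{-(p+1)/(13p+14)}$ and with $n,\zeta$ as in Lemma A.4. Each histogram has bias at most $\zeta/2$. By Chernoff bounds for the bin counts and Gaussian tail bounds, it is uniformly $\zeta$-accurate except with probability $T^{-2}$. At most $T$ histograms are formed, so Lemma A.4 bounds the regret by
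$$Cn\zeta^{-3}\ln T+8T\rho^{1/(p+1)}+1\le C\rho^{-13}\ln^4T+8T\rho^{1/(p+1)}.$$
This is the stated upper bound.

For the first lower bound, use Lemma A.6(3) with the largest $K_0$ such that $16m^3K_0\le T$. Then $K_0\asymp T^{\gamma/(3+\gamma)}$, and (3) gives $R_p\ge cT^{1-1/(3+\gamma)}$. Let $\gamma\uparrow(p+1)/2$.

For the second, use Lemma A.6(4) with $Q=\lceil T^{1/(4s)}\rceil$. Then $K_0\le T$ and $K_0/(AT)\ge c$. By (2) with $J=1$,
$$R_p\ge c\varepsilon T\ge cT^{1-(u+2)/(4s)}.$$
Let $u\to\infty$. ∎

**Proof of Theorem 5.4.** For the lower bound, apply (3) to Lemma A.6(1) with $K_0=\min\{K,\lfloor cT/\ln^3T\rfloor\}$.

For the upper bound we use the following fact [17, Theorem 9.1]. On a $K$-armed 1-subgaussian bandit, the MOSS algorithm has $n$-trial regret at most $39\sqrt{Kn}$ plus the sum of the gaps. With gaps at most 1, the regret is also at most $n$, so it is $O(\sqrt{Kn})$. Rescaling allows any constant variance proxy, and doubling removes the need to know $n$.

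Running MOSS in each of $m=\lceil(T/K)^{1/3}\rceil$ bins gives regret
$$O\big(T/m+\sqrt{mKT}\big)=O(K^{1/3}T^{2/3})$$
for $K\le T$. For $K>T$ that bound is trivial.

Alternatively, first restrict to a maximal set of arms that is $\rho$-separated in $D_\infty$. By [4], such a set has at most $e^{C/\rho}$ elements. For $\rho=2C/\ln T$ it has at most $\sqrt T$ elements, and the regret is at most $\rho T+O(T^{5/6})=O(T/\ln T)$. ∎
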